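\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Price of Privacy in Two-Agent\\ Computation and Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents usually cannot compute on their inputs with information-theoretic privacy unless they receive outside help. We determine exactly how much help is needed per instance, for every finite two-agent task with honest-but-curious agents. The task may be randomized and may have two different outputs. Help is counted in bits returned by a trusted party or, equivalently, in 1-out-of-$m$ oblivious transfers with $m$ unrestricted. The answer is a computable single-letter formula. Its main term $\Gamma$ is the least cost of disclosing the agents' common output in stages. For example, a private AND costs $\log_2\frac{1+\sqrt5}{2}$ transfers on worst-case inputs. The same quantity gives the capacity of the model with $N$ replicated databases: if both agents are to learn $Z=g(X,Y)$, the optimal download is $H(Z|X)+\Gamma/(N-1)$ for every $g$. We obtain closed forms for optimization with feasible set privacy and for threshold set intersection. The download can be smaller than that of symmetric private information retrieval, and approaching the optimum can require unboundedly many rounds.
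\end{abstract}

\section{Introduction}\label{intro}

Meel and Ulukus \cite{MU,MU2} asked how two agents can minimize a public function over the intersection of their feasible sets while revealing only the solution. One agent, the server, stores its set on $N$ non-colluding databases, as in the private set intersection (PSI) model of \cite{WBU}. The other, the client, tests candidates from best to worst by symmetric private information retrieval (SPIR) \cite{SJ} and then reports the solution to the server. These works give schemes but no converse. Their problem differs from ordinary retrieval in that the answer is uncovered \emph{in stages} and \emph{both} agents are entitled to it. Hence a stage that has been uncovered no longer needs protection, and either agent may be the first to decode it. We ask how much this freedom is worth, and whether any other method does better.

The question is a case of a basic one in secure computation: how much help does a given task need? Kushilevitz \cite{Kus} and Beaver \cite{Bea} identified the deterministic functions that need none, and Data et al.\ \cite{DKRP} gave single-letter feasibility conditions for randomized tasks. Oblivious transfer (OT) suffices for every task \cite{Kil}. Beimel and Malkin \cite{BM} began the systematic count of the calls needed for one instance. For many instances, Wang and Ishwar \cite{WI} use one 1-out-of-$m$ transfer per output bit and note that this ignores the structure of the function. Lower bounds come from monotones and related converses \cite{WoW,WiW,PP,TW}. They are tight for particular reductions, such as some between variants of OT. To our knowledge, no exact rate was known for general tasks.

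We find this rate for every finite task when the width $m$ of the OT is unrestricted, both for i.i.d.\ and for worst-case inputs (Theorem~\ref{help}). We then find the optimal download and common randomness of the database model for every function (Theorem~\ref{down}). In both models, staged disclosure is optimal. Its price is computable (Theorem~\ref{eval}), and it has a closed form for feasible set optimization with any objective (Theorem~\ref{opt}). For some tasks, no bounded number of rounds attains it (Theorem~\ref{rounds}).

Several of our tools are borrowed. The schemes use the likelihood encoder \cite{SCP}, Wyner--Ziv coding \cite{EK} and the SPIR code of \cite{SJ}. The idea of replacing a helper by guesses and conditioning on success appears in zero-communication reductions \cite{NPP}. Lemma~\ref{common} is a standard type of stability statement for the G\'acs--K\"orner common part \cite{GK,AK}. The telescoping identity in Lemma~\ref{key} is from \cite{CK}. Our treatment of unbounded interaction by concave functions follows Ma and Ishwar \cite{MI}, and \cite{BS} proves a related computability result for information complexity. The main new step is Lemma~\ref{key}, which bounds what any nearly private conversation can save, uniformly in its length.

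\section{System Model}\label{mod}

Agents $E_1$ and $E_2$ hold inputs $(X,Y)\sim P_{XY}$, with support $\mathcal D$. They are to obtain outputs $(Z_1,Z_2)\sim P_{Z_1Z_2|XY}$. All alphabets are finite, logarithms are binary, and $h$ is the binary entropy. The agents follow the protocol but are curious. They solve $L$ i.i.d.\ instances together, and bold letters denote length-$L$ sequences.

Let $\bar X=(X,Z_1)$ and $\bar Y=(Y,Z_2)$. Join $\bar x$ to $\bar y$ when $P(\bar x,\bar y)>0$. The \emph{common part} $C$ of $\bar X$ and $\bar Y$ is the connected component containing $(\bar X,\bar Y)$. Each agent can compute $C$ from its own input and output.

A \emph{disclosure} is a sequence $U^r=(U_1,\ldots,U_r)$ of finite random variables such that $U^r-C-(\bar X,\bar Y)$ is a Markov chain and $H(C|U^r)=0$. Its \emph{price} is
\begin{align}
\sum_{i\text{ odd}}I(U_i;C|X,U^{i-1})+\sum_{i\text{ even}}I(U_i;C|Y,U^{i-1}).
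\end{align}
Let $\Gamma_r$ be the infimum of the price over $r$-stage disclosures, and let $\Gamma=\inf_r\Gamma_r$. Since constant stages may be inserted,
\begin{align}\label{gamma}
\Gamma=\inf_{r,\,U^r}\ \sum_{i=1}^r\min\big\{I(U_i;C|X,U^{i-1}),\,I(U_i;C|Y,U^{i-1})\big\}.
\end{align}

\subsubsection{Helper Model}
The agents have private randomness and alternate messages free of charge, with $E_1$ first. They also make $k$ calls to a trusted helper on a fixed schedule. In a call, each agent submits a string, and one agent receives one bit, which is a prescribed function of the two strings. A call is equivalent to a 1-out-of-$m$ bit OT: the sender tabulates the bit for each of the receiver's $m$ possible strings.

Let $V_i$ be the view of $E_i$ and $\hat\bZ_i$ its output. A protocol is $\epsilon$-secure if
\begin{align}\label{sim}
\text{[security]}\qquad d_{TV}\big((\bX,\bY,\hat\bZ_1,\hat\bZ_2,V_i),\,(\bX,\bY,\bZ_1,\bZ_2,\tilde V_i)\big)\le\epsilon,\qquad i=1,2,
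\end{align}
for some $\tilde V_1$ generated from $\bar\bX$ alone and some $\tilde V_2$ generated from $\bar\bY$ alone. Let $R^*(P_{XY})$ be the least limit of $k/L$ as $L\to\infty$ and $\epsilon\to0$. Let $R^*_{wc}$ be the same quantity when \eqref{sim} must hold conditionally on every input sequence in $\mathcal D^L$.

\subsubsection{Database Model}
Here $Z_1=Z_2=Z=g(X,Y)$, so that $H(C|X)=H(Z|X)$ and $H(C|Y)=H(Z|Y)$. There is no helper. The client $E_1$ holds $\bX$ and randomness $S_0$. The server $E_2$ has $N\ge2$ databases, each holding $\bY$ and common randomness $S$. The variables $S_0$, $S$ and $(\bX,\bY)$ are independent.

In round $t$, the client sends database $n$ a query $Q_{n,t}$ computed from its view. The answer $A_{n,t}$ is a function of $\bY$, $S$ and the queries which that database has received. Let $T_n$ be the whole conversation with database $n$, and let $T_{n,t}$ be its part before $A_{n,t}$. Each answer belongs to a prefix-free set of binary strings determined by $T_{n,t}$. Let $\bA$ collect all the answers.

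The client obtains $\hat\bZ$ and reports it to the server at database 1. The other databases must learn nothing. Thus we require
\begin{align}
\text{[reliability]}\qquad&\mathbb P(\hat\bZ\ne\bZ)\le\epsilon,\\
\text{[$E_2$ privacy]}\qquad&I(\bY;\bA,S_0|\bX,\bZ)\le L\epsilon,\label{p2}\\
\text{[$E_1$ privacy]}\qquad&I(\bX;T_1,S|\bY,\bZ)\le L\epsilon,\label{p1}\\
&I(\bX;T_n,S|\bY)\le L\epsilon,\qquad n\ge2.\label{pn}
\end{align}
Let $D^*$ be the least limit of the expected number of downloaded bits per instance as $L\to\infty$ and $\epsilon\to0$. Let $\rho^*$ be the least limit of $H(S)/L$. As in \cite{MU}, upload is not charged. Unlike \cite{MU}, we amortize over instances, allow vanishing error and leakage, and let the server learn the solution during the protocol.

In the \emph{optimization problem}, $X$ and $Y$ are the feasible sets $\mathcal P_1,\mathcal P_2\subseteq[K]$. The output $Z$ is the set of minimizers of a public function $f$ on $\mathcal P_1\cap\mathcal P_2$, and it is empty if the intersection is empty.

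\section{Main Results}\label{res}

\begin{theorem}\label{help}
For every finite two-agent task,
\begin{align}\label{Rstar}
R^*(P_{XY})=\Gamma+H(Z_1|X,C)+H(Z_2|Y,C)-H(Z_1,Z_2|X,Y).
\end{align}
Moreover, $R^*_{wc}=\sup R^*(P)$, where $P$ ranges over the input laws with support $\mathcal D$. The converses hold for OT of any width. Both rates are attained with width polynomial in $L$.
\end{theorem}

\begin{remark}
If both agents learn a deterministic function, then $R^*=\Gamma$. If there are no inputs, then $R^*=I(Z_1;Z_2|C)$, which is one of the monotones of \cite{WoW}.
\end{remark}

\begin{theorem}\label{down}
For every $g$, every $P_{XY}$ and every $N\ge2$,
\begin{align}
D^*=H(Z|X)+\frac{\Gamma}{N-1},\qquad \rho^*=\frac{\Gamma}{N-1}.
\end{align}
One family of schemes attains both values.
\end{theorem}

To evaluate $\Gamma$, fix the channels $P_{X|C}$ and $P_{Y|C}$ and let the law $\mu$ of $C$ vary. Write $F_X(\mu)=H(C|X)$, $F_Y(\mu)=H(C|Y)$ and $\Gamma(\mu)$ for the resulting functions. Call a function $\Phi$ \emph{admissible} if $F_X-\Phi$ and $F_Y-\Phi$ are concave and $\Phi\le0$ at point masses.

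\begin{theorem}\label{eval}
\begin{itemize}
\item[i)] $\Gamma(\cdot)$ is the largest admissible function.
\item[ii)] Given a task with rational probabilities, an algorithm computes $\Gamma$ to any prescribed accuracy.
\item[iii)] If $C\in\{0,1\}$ and $p=\mathbb P(C=1)$, then
\begin{align}\label{int}
\Gamma=\frac1{\ln2}\int_0^1\min\Big\{\frac ps,\frac{1-p}{1-s}\Big\}\min\{j_X(s),j_Y(s)\}\,ds,\qquad
j_X(s)=\sum_x\frac{P(x|0)P(x|1)}{(1-s)P(x|0)+sP(x|1)},
\end{align}
where $j_Y$ is defined in the same way.
\end{itemize}
\end{theorem}

\begin{remark}
Retrieving a compressed $\bZ$ by SPIR and then announcing it costs $\frac N{N-1}H(Z|X)$. This is optimal if and only if $F_Y-F_X$ is concave. Indeed, that condition makes $F_X$ admissible. Conversely, if the nonnegative concave function $F_X-\Gamma$ vanishes at the interior point $P_C$, then it vanishes everywhere.
\end{remark}

\begin{remark}
For the AND of two bits, $j_X(s)=\alpha/((1-s)\alpha+s)$, where $\alpha=\mathbb P(X=1|Z=0)$. This increases with $\alpha$, so $\Gamma=\min\{H(Z|X),H(Z|Y)\}$. Its supremum is approached when $P(0,0)\to0$ and $P(0,1)=P(1,0)$. Hence
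\begin{align}
R^*_{wc}(\mathrm{AND})=\max_{t\in[0,1]}\frac{h(t)}{2-t}=\log\frac{1+\sqrt5}2\approx0.694.
\end{align}
For independent Bernoulli$(a)$ inputs, $R^*=ah(a)$. The monotone $I(\bar X;\bar Y|C)=2ah(a)-h(a^2)$ is smaller by a factor that is unbounded as $a\to0$.
\end{remark}

\begin{theorem}\label{opt}
\begin{itemize}
\item[i)] Let point $k$ lie in $\mathcal P_1$ with probability $a_k\in(0,1)$ and in $\mathcal P_2$ with probability $b_k\in(0,1)$, all independently. For any objective $f$, ties allowed, put $\beta_k=\prod_{j:f(j)<f(k)}(1-a_jb_j)$. The optimization problem has
\begin{align}\label{optD}
D^*=\sum_{k=1}^K\beta_k\Big[a_kh(b_k)+\frac{\min\{a_kh(b_k),\,b_kh(a_k)\}}{N-1}\Big].
\end{align}
\item[ii)] Let $\mathcal P_1,\mathcal P_2$ have fixed sizes and a joint law invariant under permutations of $[K]$, with $\mathcal P_1\cup\mathcal P_2\ne[K]$ always. If $Z$ is any function of $\mathcal P_1\cap\mathcal P_2$, then $\Gamma=\min\{H(Z|X),H(Z|Y)\}$. This covers optimization, PSI, cardinality PSI and threshold PSI.
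\item[iii)] In both cases, $D^*$ and $\rho^*$ are unchanged if every database may learn $\bZ$, i.e., if \eqref{pn} is also conditioned on $\bZ$.
\end{itemize}
\end{theorem}

Extra rounds do not increase the capacity of private information retrieval \cite{SJmulti}. Here they can matter indefinitely.

\begin{theorem}\label{rounds}
Let $X$ be a uniform bit. Independently, let $Y$ take the values $0,1,2$ with probabilities $0.1,0.8,0.1$. If both agents are to learn whether $X<Y$, then no family of protocols with a bounded number of rounds attains $R^*$ or $D^*$.
\end{theorem}

\section{Motivating Example}\label{motivex}

Take $N=K=2$ and $f(1)<f(2)$, with $(a_1,b_1)=(0.5,0.1)$ and $(a_2,b_2)=(0.1,0.5)$. Let $U_k$ indicate that point $k$ is the solution. All rates below are per instance.

The client's uncertainty about $U_1$ is $0.5h(0.1)\approx0.2345$, while the server's is only $0.1$. The client retrieves a hash of $\bU_1$ of rate $0.1$ by SPIR. It cannot decode this hash, so it forwards it to database 1, which can. That database sends a further $0.1345$ hash bits directly, and now the client decodes as well. The hashes depend only on the solutions, so neither agent learns more than it should.

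Point 2 matters in $95\%$ of the instances. This time the client is better informed, with uncertainty $0.095$. It retrieves a hash of that rate, decodes $\bU_2$ and announces it.

Each retrieved bit costs two downloaded bits. The total is $2(0.1+0.095)+0.1345=0.5245$, against $0.659$ for retrieving the whole solution. By Theorem~\ref{opt}, nothing does better. In general, the best-first order of \cite{MU} attains \eqref{optD}, provided that each point is decoded first by the agent less likely to hold it.

\section{Achievable Schemes}\label{scheme}

We use the following continuity bound, which includes Fano's inequality \cite[Lemma~1]{WiW}. If two laws of a pair $(A,B)$ are within total variation $\epsilon\le1/2$, then their values of $H(A|B)$ differ by at most $\epsilon\log|\mathcal A|+h(\epsilon)$.

The transcript of a protocol without help has a conditional law of the form
\begin{align}
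\Pi(u^r|x,y)=\prod_{i\text{ odd}}\pi_i(u_i|x,u^{i-1})\prod_{i\text{ even}}\pi_i(u_i|y,u^{i-1}).
\end{align}
We call this a \emph{plain kernel}. Including the outputs multiplies it by two factors $\pi'(z_1|x,u^r)\,\pi''(z_2|y,u^r)$. For any $U^r$ jointly distributed with the inputs, define the \emph{defect}
\begin{align}
\Delta(U^r)=\sum_{i\text{ odd}}I(U_i;Y|X,U^{i-1})+\sum_{i\text{ even}}I(U_i;X|Y,U^{i-1}).
\end{align}
By the chain rule for relative entropy, each factor of $\Pi$ can be optimized separately. This gives
\begin{align}
\min_\Pi\Ex\,\KL(P_{U^r|XY}\|\Pi)&=\Delta(U^r),\label{var}\\
\min_\Pi\Ex\,\KL(P_{U^rZ_1Z_2|XY}\|\Pi)&=\Delta(U^r)+H(Z_1|X,U^r)+H(Z_2|Y,U^r)-H(Z_1,Z_2|X,Y,U^r),\label{var2}
\end{align}
where the expectations are over the inputs. For a disclosure,
$I(U_i;Y|X,U^{i-1})=I(U_i;C|X,U^{i-1})-I(U_i;C|X,Y,U^{i-1})$, and likewise with $X$ and $Y$ exchanged. Summing,
\begin{align}\label{defprice}
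\Delta(U^r)=\text{price of }U^r-H(C|X,Y).
\end{align}

\subsubsection{Achievability in Theorem~\ref{help}}
Let $R$ be the right side of \eqref{Rstar}. For a disclosure and a plain kernel with outputs, put $v(x,y)=\KL(P_{U^rZ_1Z_2|x,y}\|\Pi(\cdot|x,y))$. For a disclosure, $U^r$ may be replaced by $C$ in the three entropies of \eqref{var2}. Together with \eqref{defprice}, this shows that $\inf\Ex\,v(X,Y)=R$.

Fix $\delta>0$ and a pair with $\Ex v<R+\delta$. Perturb the factors of $\Pi$ to have dyadic probabilities. Then $L$ copies of $\Pi$ form a protocol in which each agent uses a uniform random tape of $O(L)$ bits. This protocol need not be correct or private. The helper will select tapes on which it is both. Let $M=2^{\lceil L(R+3\delta)\rceil}$.
\begin{itemize}
\item[i)] Each $E_i$ draws a seed $\omega_i$ of $O(L)$ bits and expands it into $M$ pairwise independent uniform tapes.
\item[ii)] Let $o_j=(\mathbf u^r,\mathbf z_1,\mathbf z_2)$ be the outcome that the $j$th pair of tapes would produce on the inputs $(\mathbf x,\mathbf y)$. Let $w_j=P(o_j|\mathbf x,\mathbf y)/\Pi(o_j|\mathbf x,\mathbf y)$, using the $L$-fold product laws. The helper selects $j$ with probability proportional to $w_j$, or arbitrarily if all weights vanish. It gives $j$ to $E_1$ in $\log M$ calls.
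\item[iii)] $E_1$ announces $j$, and the agents run the protocol with their $j$th tapes.
\end{itemize}
The helper's coin is the XOR of two uniform strings, one from each agent. Each string alone is independent of the inputs, the seeds and $j$. A length of $O(L)$ makes the rounding error exponentially small.

Fix the inputs and consider the law $\tilde P(\omega_1,\omega_2,j)=P(\omega_1)P(\omega_2)w_j/M$. It is normalized because $\Ex w_j=1$. Under $\tilde P$, the index $j$ is uniform, and $o_j$ is independent of $j$ with the target law $P(\cdot|\mathbf x,\mathbf y)$. The event $o_j=(\mathbf u^r,\mathbf z_1,\mathbf z_2)$ is the intersection of an event about $\omega_1$, specified by $(j,\mathbf x,\mathbf u^r,\mathbf z_1)$, and an event about $\omega_2$, specified by $(j,\mathbf y,\mathbf u^r,\mathbf z_2)$. Given $(j,o_j)$, the seeds are therefore independent and uniform on these events.

Thus either view can be simulated exactly under $\tilde P$. The simulator computes $\bC$ from its input and output, draws $\bU^r$ given $\bC$, draws a uniform $j$, and draws a consistent seed.

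The $\ell_1$ distance between $\tilde P$ and the real law is $\Ex|1-M^{-1}\sum_jw_j|$. Split each $w_j$ according to whether it exceeds $2^{L(R+2\delta)}$. The smaller part has variance at most $2^{L(R+2\delta)}$. By pairwise independence,
\begin{align}
\Ex\Big|1-\frac1M\sum_jw_j\Big|\le2\eta+2^{-L\delta/2},
\end{align}
where $\eta$ is the probability under the target law that $\log(P/\Pi)>L(R+2\delta)$. With i.i.d.\ inputs, this log-ratio is a sum of $L$ independent bounded terms of mean $\Ex v$. Hoeffding's inequality makes the average of $\eta$ exponentially small. This proves \eqref{sim} at rate $R+3\delta$.

For worst-case inputs, consider the set of all finite vectors $(v(x,y))_{(x,y)\in\mathcal D}$ that arise as above. It depends on $P_{XY}$ only through $\mathcal D$. It is convex, because a coin included in $U_1$ can select between two pairs. The minimax theorem gives
\begin{align}
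\inf_v\max_{(x,y)\in\mathcal D}v(x,y)=\sup_P\inf_v\Ex_P\,v .
\end{align}
Since $v\ge0$, restricting $P$ to have support exactly $\mathcal D$ does not change the supremum. We take $R$ to be this value and choose $v<R+\delta$ everywhere. Then $\eta$ is exponentially small for every input sequence.

Finally, the submitted strings have $O(L)$ bits, so the OT width is $2^{O(L)}$. Run the scheme separately on blocks whose length is a sufficiently large multiple of $\log L$. The total error still vanishes, and the width becomes polynomial in $L$.

\subsubsection{Achievability in Theorem~\ref{down}}
Fix a disclosure and $\delta>0$. Put $\ell_i^X=\lceil L(I(U_i;C|X,U^{i-1})+2\delta)\rceil$, define $\ell_i^Y$ likewise, and let $m_i=\min\{\ell_i^X,\ell_i^Y\}$.

For stage $i$ and each list of earlier codewords, draw $\lceil2^{L(I(U_i;C|U^{i-1})+\delta)}\rceil$ codewords from the product of $P_{U_i|U^{i-1}}$. Label each codeword with an independent uniform bit string. Let $\bU_i$ be the first codeword jointly typical with $(\bC,\bU^{i-1})$, or the first codeword if none is typical.

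By the covering and conditional typicality lemmas \cite[Chs.~2, 3]{EK}, $(\bX,\bY,\bC,\bU^r)$ is typical with probability tending to one. In that case $\bU^r$ determines $\bC$, and hence $\bZ$. For a small enough typicality parameter, the expected number of stage-$i$ codewords typical with $(\bX,\bU^{i-1})$ is at most $2^{\ell_i^X-L\delta/2}$. This is because $I(U_i;C|U^{i-1})-I(U_i;X|U^{i-1})=I(U_i;C|X,U^{i-1})$.

So, with probability tending to one, the first $\ell_i^X$ label bits identify $\bU_i$ given $(\bX,\bU^{i-1})$. Likewise, the first $\ell_i^Y$ bits identify it given $(\bY,\bU^{i-1})$. Fix a code with these properties. The selected codewords and their labels are now functions of $\bC$.

The client first retrieves the initial $m_i$ label bits of every $\bU_i$, using the code of \cite{SJ}. The databases tabulate these bits for every possible $\mathbf x$, forming one long binary vector. To read entries $j_2,\ldots,j_N$, the client sends a fresh uniform vector $\mathbf q$ to database 1 and $\mathbf q+e_{j_n}$ to database $n$, where $e_j$ is a unit vector. Each database returns the inner product of its query with the table, plus the same fresh bit of $S$, modulo 2. This delivers $N-1$ bits for $N$ downloaded bits and one common random bit.

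The client forwards the retrieved bits to database 1, and the two process the stages in order.
\begin{itemize}
\item[i)] If $\ell_i^X\le\ell_i^Y$, the client decodes $\bU_i$ and uploads it.
\item[ii)] Otherwise, database 1 decodes $\bU_i$ and sends the next $\ell_i^X-m_i$ label bits. The client then decodes.
\end{itemize}

Databases $2,\ldots,N$ receive only uniform vectors. Unless a decoding error occurs, the client and database 1 each see only their own input, functions of $\bC$, and randomness independent of both inputs. The continuity bound then gives \eqref{p2} and \eqref{p1}.

The download is $\sum_i\ell_i^X+\sum_im_i/(N-1)+O(N)$, and $H(S)=\lceil\sum_im_i/(N-1)\rceil$. Now $\sum_iI(U_i;C|X,U^{i-1})=H(Z|X)$. Letting $\delta\to0$ and using \eqref{gamma} gives both claimed rates.

\section{Converse}\label{conv}

For a random variable $T$, define its \emph{leakage} as $\lambda(T)=I(T;\bar\bX|\bar\bY)+I(T;\bar\bY|\bar\bX)$. The first lemma holds for any finite pair $(\bar X,\bar Y)$ with common part $C$.

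\begin{lemma}\label{common}
For each $\gamma>0$ there is a $\kappa$ such that $I(T;\bar\bX,\bar\bY|\bC)\le\gamma L+\kappa\lambda(T)$ for all $L$ and $T$.
\end{lemma}

\begin{IEEEproof}
First let $L=1$, and let $\mu$ be the posterior of $(\bar X,\bar Y)$ given $T$. We can write $I(T;\bar X,\bar Y|C)=\Ex\phi_0(\mu)$ and $\lambda(T)=\Ex\phi_1(\mu)$. Here $\phi_0$ is a conditional relative entropy between $\mu$ and the prior $P$, and $\phi_1$ is a sum of two. Both are continuous on the simplex over the support of $P$.

If $\phi_1(\mu)=0$, then $\mu/P$ is a function of $\bar x$ alone and also of $\bar y$ alone. It is then constant on components, so $\phi_0(\mu)=0$. Hence $\phi_1$ is bounded away from zero on the compact set $\{\phi_0\ge\gamma\}$, and $\phi_0\le\gamma+\kappa\phi_1$ for some $\kappa$.

For general $L$, apply this to coordinate $j$ with $T^{(j)}=(T,\bar X^{j-1},\bar Y^{j-1},C_{j+1}^L)$, and sum. Independence of the instances gives
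\begin{align}
\sum_jI(T^{(j)};\bar X_j,\bar Y_j|C_j)&=I(T;\bar\bX,\bar\bY|\bC),\\
\sum_jI(T^{(j)};\bar X_j|\bar Y_j)&\le\sum_jI(T,\bar X^{j-1},\bar\bY;\bar X_j|\bar Y_j)=I(T;\bar\bX|\bar\bY).
\end{align}
The remaining term is symmetric.
\end{IEEEproof}

For a sequence $M^r$, define its \emph{saving} as
\begin{align}
\sigma(M^r)=\sum_{i\text{ even}}\big[H(M_i|\bX,M^{i-1})-H(M_i|\bY,M^{i-1})\big].
\end{align}
Each bracket equals $I(M_i;\bY|\bX,M^{i-1})-I(M_i;\bX|\bY,M^{i-1})$. Therefore
\begin{align}\label{sum}
\Delta(M^r)+\sigma(M^r)=I(M^r;\bY|\bX).
\end{align}
We use $\lambda$, $\sigma$ and $\Delta$ both for blocks and for single instances.

\begin{lemma}\label{key}
If $\lambda(M^r)=o(L)$, where $r$ may depend arbitrarily on $L$, then $\sigma(M^r)\le L\,[H(C|X)-\Gamma_{r+2}]+o(L)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: reduction to one instance.} Let $J$ be uniform on $[L]$ and independent of everything else. Take $(\bar X,\bar Y)=(\bar X_J,\bar Y_J)$. Put $U_1=(J,X^{J-1},Y_{J+1}^L,M_1)$ and $U_i=M_i$ for $i\ge2$. For $i\ge1$, telescoping $H(X^j,Y_{j+1}^L|M^i)$ over $j$ gives
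\begin{align}\label{tel}
H(\bY|M^i)-H(\bX|M^i)=L\,[H(Y|U^i)-H(X|U^i)].
\end{align}
The $i$th bracket of $\sigma(M^r)$ is the decrease of the left side of \eqref{tel} from $i-1$ to $i$. Hence $\sigma(M^r)=L\sigma(U^r)$ exactly. Also,
\begin{align}
L\,I(U^r;\bar Y|\bar X)\le\sum_jI(M^r,\bar\bX,\bar Y_{j+1}^L;\bar Y_j|\bar X_j)=I(M^r;\bar\bY|\bar\bX).
\end{align}
The symmetric bound holds too, so $\lambda(U^r)=o(1)$.

Append two stages: $C$ in the odd position and a constant in the even one. Call the result $U$. Neither $\sigma$ nor $\lambda$ changes. Lemma~\ref{common} with one instance gives $I(U;\bar X,\bar Y|C)=o(1)$.

\emph{Step 2: removing the leakage.} We correct the whole sequence at once, so that errors do not accumulate over stages. Only finitely many triples $(c,x,y)$ have positive probability. By Pinsker's inequality, each $P_{U|c,x,y}$ is within total variation $o(1)$ of $P_{U|c}$. Thus $\sum_u\min_{x,y}P(u|c,x,y)\ge1-\theta$ for every $c$, where $\theta=o(1)$ and the minimum is over these triples.

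Normalizing the minimum gives a channel $P'(u|c)$ with $P(u|c,x,y)\ge(1-\theta)P'(u|c)$. Let $U'$ be generated from $C$ by this channel. Since $U$ determines $C$, so does $U'$. Hence $U'$ is a disclosure with $r+2$ stages.

Averaging over $c$ gives $P_{U|xy}=(1-\theta)P_{U'|xy}+\theta P''_{xy}$ for some laws $P''_{xy}$. The entropy of this mixture exceeds the average of the two entropies by at most $h(\theta)$. So, for every plain kernel $\Pi$,
\begin{align}
\KL(P_{U|xy}\|\Pi)\ge(1-\theta)\KL(P_{U'|xy}\|\Pi)-h(\theta).
\end{align}
By \eqref{var}, \eqref{defprice} and $\Gamma_{r+2}\le H(C)$, we get $\Delta(U)\ge\Gamma_{r+2}-H(C|X,Y)-o(1)$. Moreover, $I(U;Y|X)\le I(C;Y|X)+o(1)$. Now \eqref{sum} yields $\sigma(U)\le H(C|X)-\Gamma_{r+2}+o(1)$. None of these error terms depends on $r$ or on the alphabet of $U$.
\end{IEEEproof}

\subsubsection{Converse in Theorem~\ref{help}}
Take protocols with $r$ messages, $k$ calls and $\epsilon\to0$. By \eqref{sim}, we can couple the real outputs with ideal outputs $(\bZ_1,\bZ_2)$ so that they agree with probability at least $1-\epsilon$. Let $E_1$ finally announce the estimate of $\bC$ computed from $(\bX,\hat\bZ_1)$. Let $T$ be the resulting sequence of at most $r+2$ messages between the agents.

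Fano's inequality gives $H(\bC|T)=o(L)$, and shows that the announcement has entropy $o(L)$ given $\bC$. All other messages lie in both views. So \eqref{sim} and the continuity bound give $\lambda(T)=o(L)$.

Replace each helper bit by a fair coin tossed by its recipient. The result is a protocol without help. Let $\Pi$ be its plain kernel, with outputs. For any inputs and private randomness, all the coins match the true helper bits with probability $2^{-k}$. Hence
\begin{align}
P(t,\hat{\mathbf z}_1,\hat{\mathbf z}_2|\mathbf x,\mathbf y)\le2^k\,\Pi(t,\hat{\mathbf z}_1,\hat{\mathbf z}_2|\mathbf x,\mathbf y).
\end{align}
Apply \eqref{var2} to the block, and use Fano's inequality to pass to the ideal outputs:
\begin{align}\label{kbound}
k\ge\Delta(T)+H(\bZ_1|\bX,T)+H(\bZ_2|\bY,T)-H(\bZ_1,\bZ_2|\bX,\bY,T)-o(L).
\end{align}

By Lemma~\ref{common}, $H(\bZ_1|\bX,T)\ge H(\bZ_1|\bX,\bC,T)\ge LH(Z_1|X,C)-o(L)$, and similarly for $\bZ_2$. Since $H(\bC|T)=o(L)$, the last entropy in \eqref{kbound} is at most $LH(Z_1,Z_2|X,Y,C)+o(L)$. For the same reason, $I(T;\bY|\bX)\ge LI(C;Y|X)-o(L)$. Then \eqref{sum} and Lemma~\ref{key} give $\Delta(T)\ge L[\Gamma_{r+4}-H(C|X,Y)]-o(L)$. Substituting,
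\begin{align}\label{kfinal}
k/L\ge\Gamma_{r+4}+H(Z_1|X,C)+H(Z_2|Y,C)-H(Z_1,Z_2|X,Y)-o(1).
\end{align}
As $\Gamma_{r+4}\ge\Gamma$, this proves \eqref{Rstar}. A worst-case protocol is secure for every input law on $\mathcal D$, which gives the lower bound on $R^*_{wc}$.

\subsubsection{Converse in Theorem~\ref{down}}
Take schemes with $r$ rounds and $\epsilon\to0$. Let $\nu=H(\bA|\bX,\bY,S_0)$ be the noise in the answers. Clearly $H(S)\ge\nu$. By prefix-freeness and Fano's inequality, the expected download is at least $H(\bA|\bX,S_0)\ge LH(Z|X)+\nu-o(L)$. It therefore suffices to show that $(N-1)\nu\ge L\Gamma-o(L)$.

No single link carries more noise than $\nu$. Indeed, $A_{n,t}$ is a function of $(\bY,S,T_{n,t})$, and $T_n$ is a function of $(\bX,S_0,\bA)$. So
\begin{align}\label{noise}
\sum_tH(A_{n,t}|\bY,T_{n,t})\le I(T_n;S|\bY)\le I(\bX,S_0,\bA;S|\bY)=\nu.
\end{align}
Let $X'$ consist of $X$ and any side information generated from $(X,Y)$, independently for each instance. Define
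\begin{align}
\sigma_n=\sum_t\big[H(A_{n,t}|\bX',T_{n,t})-H(A_{n,t}|\bY,T_{n,t})\big].
\end{align}
Fano's inequality, the chain rule in the order in which the answers arrive, and \eqref{noise} give
\begin{align}\label{main}
LH(Z|X')+\nu-o(L)\le H(\bA|\bX',S_0)\le\sum_{n,t}H(A_{n,t}|\bX',T_{n,t})\le N\nu+\sum_{n=1}^N\sigma_n.
\end{align}
We choose $X'=(X,C_0)$, where $C_0$ is the common part of $(X,Z)$ and $Y$.

For $n\ge2$, conditions \eqref{p2} and \eqref{pn} say that $T_n$ has leakage $o(L)$ for the pair $((X,Z),Y)$. Lemma~\ref{common} for this pair gives
\begin{align}
\sigma_n\le\sum_tI(A_{n,t};\bY|\bX',T_{n,t})\le I(T_n;\bY|\bX,\bC_0)=o(L).
\end{align}

For $n=1$, consider the sequence $(\text{constant},\bC_0,Q_{1,1},A_{1,1},\ldots,Q_{1,r},A_{1,r})$. Its leakage for the pair $(\bar X,\bar Y)$ is $o(L)$, by \eqref{p2} and \eqref{p1}. Its saving is $LH(C_0|X)+\sigma_1$. Since $H(C|X)=H(C_0|X)+H(Z|X')$, Lemma~\ref{key} gives $\sigma_1\le L[H(Z|X')-\Gamma_{2r+4}]+o(L)$. Substituting in \eqref{main},
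\begin{align}\label{nufinal}
(N-1)\nu\ge L\,\Gamma_{2r+4}-o(L)\ge L\,\Gamma-o(L).
\end{align}

\section{Evaluating the Price}\label{evalsec}

\subsubsection{Proof of Theorem~\ref{eval}}
i) Let $\mu_i$ be the posterior of $C$ given $U^i$. Stage $i$ costs $\Ex[F(\mu_{i-1})-F(\mu_i)]$, where $F$ is $F_X$ or $F_Y$. If $\Phi$ is admissible, Jensen's inequality gives
\begin{align}\label{jensen}
\Ex[F(\mu_{i-1})-F(\mu_i)]\ge\Ex[\Phi(\mu_{i-1})-\Phi(\mu_i)].
\end{align}
The last posterior is a point mass, so summing gives $\Gamma\ge\Phi$.

Conversely, let $\mu=\sum_jt_j\mu^{(j)}$ be a convex combination. Use a first stage with these posteriors, charged to either agent, and continue nearly optimally. This shows that $\Gamma(\mu)\le F(\mu)-\sum_jt_j(F-\Gamma)(\mu^{(j)})$ for both choices of $F$. Hence $F-\Gamma$ is concave. As $\Gamma$ vanishes at point masses, it is admissible.

ii) Disclosures with rational probabilities give upper bounds converging to $\Gamma$. We construct lower bounds that can be verified. We work in nats, and $F$ denotes either $F_X$ or $F_Y$. In the interior of the simplex, $-\nabla^2F_X$ is given by the matrix
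\begin{align}
q_{cd}(\mu)=\frac{\mathbf 1\{c=d\}}{\mu_c}-\sum_x\frac{P(x|c)P(x|d)}{\sum_eP(x|e)\mu_e},
\end{align}
and similarly for $F_Y$. By Cauchy--Schwarz, $0\preceq q\preceq\mathrm{diag}(1/\mu_c)$. Hence $|q_{cd}|\le(\mu_c\mu_d)^{-1/2}$.

Let $\mu'=(1-\tau)\mu+\tau\xi$, where $\xi$ has a smooth density with compact support in the interior of the simplex. Put $\tilde\Gamma(\mu)=\Ex\Gamma(\mu')$ and $\tilde F(\mu)=\Ex F(\mu')$. Then $\tilde\Gamma$ is smooth on a neighborhood of the simplex, and $\tilde F-\tilde\Gamma$ is concave. As $\tau\to0$,
\begin{align}\label{unif}
(\mu_c\mu_d)^{3/4}\,\big|(1-\tau)^2q_{cd}(\mu')-q_{cd}(\mu)\big|\to0
\end{align}
uniformly in $\mu$ and $\xi$. To see this, note that the expression is at most $2(\mu_c\mu_d)^{1/4}$, and that $q_{cd}$ is uniformly continuous wherever $\mu_c$ and $\mu_d$ are bounded away from zero.

Let $B(\mu)=\sum_c\sqrt{\mu_c}$, so that $-\nabla^2B=\frac14\mathrm{diag}(\mu_c^{-3/2})$. Fix a rational $\gamma>0$. By \eqref{unif}, $F-\tilde F+\gamma B$ is concave for small $\tau$. Choose a rational polynomial $\psi$ close to $\tilde\Gamma$ together with its first two derivatives. Then $\tilde\Gamma-\psi+\gamma B$ is concave. Adding the three concave functions shows that $F-\Phi$ is concave, where $\Phi=\psi-2\gamma B$.

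At point masses, $\tilde\Gamma\le\Ex F_X(\mu')\to0$ and $B=1$, so we may assume $\Phi\le0$ there. At the interior point $P_C$, the function $\Gamma$ is continuous by i), so we may assume $\Phi(P_C)\ge\Gamma-O(\gamma)$. Thus admissible functions of the form $\psi-2\gamma B$ give lower bounds converging to $\Gamma$.

For a given $(\psi,\gamma)$, the Hessians involved are semialgebraic with rational coefficients. Admissibility is therefore decidable by Tarski's decision procedure for the reals. We enumerate upper and lower bounds until they are close enough.

iii) Differentiation gives $-F_X''(s)=j_X(s)/(s(1-s)\ln2)$, and likewise for $Y$. Let $\Phi(p)$ be the right side of the formula for $\Gamma$ in \eqref{int}. It vanishes at $0$ and $1$ and satisfies $-\Phi''=\min\{-F_X'',-F_Y''\}$. So it is admissible, and $\Phi\le\Gamma$.

By i), the distribution $-\Gamma''$ is a measure bounded above by both $-F_X''$ and $-F_Y''$, and hence by their minimum. Thus $\Phi-\Gamma$ is concave on $(0,1)$. It tends to zero at both ends, because $0\le\Gamma\le F_X$. Therefore $\Phi\ge\Gamma$.

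\subsubsection{Proof of Theorem~\ref{opt}}
Let $W=\mathcal P_1\cap\mathcal P_2$. Any two possible input pairs with the same intersection $w$ are linked by possible pairs with that intersection, changing one set at a time. In case i), pass from $(x,y)$ to $(w,y)$ and then to $(w,w)$. In case ii), repeatedly exchange a point of $x\setminus w$ or $y\setminus w$ with a point outside $x\cup y$. Hence $C$ is a function of $W$. In case i), the chain $(x,y),(z,y),(z,z)$ shows further that $C=Z$.

Suppose that the channels $P_{X|W}$ and $P_{Y|W}$ are both degraded versions of one channel $P_{G|W}$. We have $I(U_i;C|X,U^{i-1})=H(U_i|X,U^{i-1})-H(U_i|C,U^{i-1})$, and likewise for $Y$ and $G$. By data processing, every stage costs at least $I(U_i;C|G,U^{i-1})$. Therefore
\begin{align}\label{genie}
\Gamma\ge H(C|G).
\end{align}

i) Use the subscript $k$ for the membership bit of point $k$. If $W_k=1$, then $X_k=Y_k=1$. If $W_k=0$, these bits equal one with probabilities $a_k(1-b_k)/(1-a_kb_k)$ and $b_k(1-a_k)/(1-a_kb_k)$. Let $G_k=X_k$ if $a_k\le b_k$, and $G_k=Y_k$ otherwise. The channel of the other bit is obtained from that of $G_k$ by turning zeros into ones at random. So \eqref{genie} applies, and $H(W_k|G_k)=\min\{a_kh(b_k),b_kh(a_k)\}$.

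Number the points in nondecreasing order of $f$, and let $U_k=\mathbf 1\{k\in Z\}$. The variables $U^{k-1}$ determine whether $W$ contains a point strictly better than $k$. If it does, then $U_k=0$. Otherwise, which has probability $\beta_k$, we have $U_k=W_k$. By independence across points,
\begin{align}
H(U_k|G,U^{k-1})=\beta_kH(W_k|G_k).
\end{align}
The same identity holds with $X$ or $Y$ in place of $G$. Summing gives $H(Z|X)=\sum_k\beta_ka_kh(b_k)$. It also shows that the disclosure $U^K$, used in \eqref{gamma}, meets the bound \eqref{genie}. Theorem~\ref{down} now gives \eqref{optD}.

ii) Given $W$, each feasible set is a uniform superset of $W$ of its size. Let $G$ be the smaller set. Adding uniformly chosen points to $G$ reproduces the channel of the larger set. So \eqref{genie} applies, and disclosing $C$ in a single stage meets it.

iii) In both cases $\Gamma=H(C|G)$. Generate $G$ from $(X,W)$ so that $W-G-X$ is a Markov chain, and put $X'=(X,G)$. Then $H(Z|X')=H(C|X')=\Gamma$. A scheme for $(X,Y)$ is also a private scheme for $(X',Y)$ that ignores $G$.

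The chains above extend to the new inputs: a step that changes $Y$ can keep $G$, and a step that keeps $Y$ can change $G$. So the new common part $C'$ is a function of $W$. Both $X'$ and $Y$ are degraded from $G$. By \eqref{genie}, the new price is at least $H(C'|G)=H(C'|X')$.

Under the relaxed constraint, Lemma~\ref{key} applies to every link and gives $\sigma_n\le o(L)$ for all $n$. Then \eqref{main} yields $(N-1)\nu\ge L\Gamma-o(L)$, as before.

\subsubsection{Proof of Theorem~\ref{rounds}}
Here $C=Z$ is a uniform bit. The channel $P_{X|C}$ is binary symmetric with crossover probability $0.1$, and $P_{Y|C}$ erases with probability $0.8$. So $j_Y=0.8$ and $j_X(s)=0.09/[(0.1+0.8s)(0.9-0.8s)]$. Thus, for some $s_0\in(0,1/2)$, we have $j_X<j_Y$ in the interior of $\mathcal I=[s_0,1-s_0]$ and $j_X>j_Y$ outside $\mathcal I$. By the proof of Theorem~\ref{eval}, $F_Y-\Gamma$ is strictly concave on $\mathcal I$, and $F_X-\Gamma$ is strictly concave on each side of $\mathcal I$.

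The infimum $\Gamma_r$ is attained. Indeed, $\Gamma_1=F_X$, and $F_X-\Gamma_{r+1}$ is the upper concave envelope of $F_X-\Gamma_r'$, where $\Gamma_r'$ has the agents exchanged. The envelope of a continuous function on $[0,1]$ is continuous and is attained by a two-point mixture, so induction applies.

If $\Gamma_r=\Gamma$, an optimal disclosure has equality in \eqref{jensen}, with $\Phi=\Gamma$, at every stage. By strict concavity, an even stage then cannot move a posterior that lies in $\mathcal I$, and an odd stage cannot move it out of $\mathcal I$. Starting from $1/2$, the posterior never reaches $0$ or $1$, which is a contradiction. Hence $\Gamma_r>\Gamma$ for every $r$, and \eqref{kfinal} and \eqref{nufinal} finish the proof.

\section{Conclusion}\label{conclude}

The price $\Gamma$ of disclosing the common output in stages determines the amortized trusted help needed for every finite two-agent task. It also determines the download and common randomness needed for every function in the database model, and it gives explicit optimal costs for optimization with feasible set privacy. Two questions remain open. For OT of a fixed width, such as 1-out-of-2, Theorem~\ref{help} gives only a lower bound. When all databases may learn the output, we have proved the converse for the problems in Theorem~\ref{opt}, but not for arbitrary functions.

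\begin{thebibliography}{99}
\bibitem{MU} S. Meel and S. Ulukus, ``Distributed optimization with feasible set privacy,'' arXiv:2312.02112, 2023.
\bibitem{MU2} S. Meel and S. Ulukus, ``Multi-agent distributed optimization with feasible set privacy,'' arXiv:2510.05068, 2025.
\bibitem{WBU} Z. Wang, K. Banawan, and S. Ulukus, ``Private set intersection: A multi-message symmetric private information retrieval perspective,'' arXiv:1912.13501.
\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of symmetric private information retrieval,'' arXiv:1606.08828.
\bibitem{Kus} E. Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, 1992.
\bibitem{Bea} D. Beaver, ``Perfect privacy for two-party protocols,'' in \emph{DIMACS Workshop on Distributed Computing and Cryptography}, 1989.
\bibitem{DKRP} D. Data, G. R. Kurri, J. Ravi, and V. M. Prabhakaran, ``Interactive secure function computation,'' arXiv:1812.03838.
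\bibitem{Kil} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{STOC}, 1988.
\bibitem{BM} A. Beimel and T. Malkin, ``A quantitative approach to reductions in secure computation,'' in \emph{TCC}, 2004.
\bibitem{WI} Y. Wang and P. Ishwar, ``Bootstrapped oblivious transfer and secure two-party function computation,'' arXiv:0902.0822.
\bibitem{WoW} S. Wolf and J. Wullschleger, ``New monotones and lower bounds in unconditional two-party computation,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{WiW} S. Winkler and J. Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' arXiv:1205.5136.
\bibitem{PP} V. M. Prabhakaran and M. M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' arXiv:1206.1282.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Converses for secret key agreement and secure computing,'' arXiv:1404.5715.
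\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{NPP} V. Narayanan, M. Prabhakaran, and V. M. Prabhakaran, ``Zero-communication reductions,'' in \emph{TCC}, 2020.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, 1973.
\bibitem{AK} R. Ahlswede and J. K\"orner, ``On common information and related characteristics of correlated information sources,'' in \emph{General Theory of Information Transfer and Combinatorics}. Springer, 2006.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{MI} N. Ma and P. Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory}, 2013.
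\bibitem{BS} M. Braverman and J. Schneider, ``Information complexity is computable,'' in \emph{ICALP}, 2016.
\bibitem{SJmulti} H. Sun and S. A. Jafar, ``Multiround private information retrieval: Capacity and storage overhead,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\end{thebibliography}

\end{document}
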